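# A short proof of consistency for $L_2$ kernel classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $L_2$ kernel classifier of Kim and Scott selects its weights by minimizing an estimate of the integrated squared error (ISE) of a difference of densities. Their main result is consistency in ISE and in probability of error, and it rests on a uniform concentration inequality. We give a proof that needs no concentration inequality. Completing a square at each frequency eliminates the data-dependent weights, and what remains is the variance of a sample mean. The proof requires only square integrable densities, and it relaxes the bandwidth condition from $n\sigma^{2d}/\ln n\to\infty$ to $n\sigma^{d}/(\ln n)^{d/2}\to\infty$.

**Index Terms**—kernel methods, integrated squared error, difference of densities, oracle inequality, empirical characteristic function

## 1 Introduction

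A binary classifier is learned from labeled patterns $(X_1,Y_1),\dots,(X_n,Y_n)$ with $X_i\in\mathbb R^d$. It is consistent if its probability of error approaches the Bayes error. Kim and Scott [1], [2] study the rule
$$g(x)=\operatorname{sign}\Big\{\sum_{i=1}^n\widehat\alpha_iY_ik_\sigma(x,X_i)\Big\},$$
where $k_\sigma$ is a Gaussian kernel and $\widehat\alpha$ minimizes a leave-one-out estimate of the ISE. Their analysis culminates in the consistency of this rule, first in ISE and then in probability of error [1, Theorems 2 and 3]. This is the result we reprove.

The difficulty is that one sample supplies the kernel centers, the weights and the error estimate. The existing proof conditions on each center in turn, applies an exponential inequality, and takes a union bound. It then needs a separate analysis of the Parzen window estimate under a smoothness assumption.

In the Fourier domain the centers appear only as phases. Every candidate estimate therefore lies under the same Gaussian envelope, and the inequality $2ab-a^2\le b^2$ removes the weights before any expectation is taken. A single variance bound then controls both the cost of optimizing the weights and the fluctuation of the Parzen estimate. Both theorems follow under weaker hypotheses, with convergence in mean.

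### 1.1 Related work

Later analyses of ISE-weighted kernel estimates [3], [4] also proceed through Hoeffding's inequality and a union bound. We know of no proof of the theorems in [1] that avoids this step. Square integrability is used in place of smoothness in [4].

The closest work in method is that of Nguyen, Nguyen, Westerhout and Guo [5], who obtain fast rates for least squares over finite mixtures by a localized Fourier argument. Here the mixtures are signed and the criterion is leave-one-out. The order $(\ln n)^{d/2}/n$ that appears below is the minimax $L_2$ rate for Gaussian location mixtures [6].

The individual tools are known. Retaining the negative quadratic term in a least squares comparison is a standard device in aggregation [7], [8]. The analysis of kernel estimates through the empirical characteristic function goes back to Parzen [9] and to Watson and Leadbetter [10]. The passage from ISE to probability of error is due to Wolverton and Wagner [11], and we include its short proof.

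### 1.2 Organization

Section 2 defines the classifier and fixes notation. Section 3 states the results, and Appendices A–C complete their proofs. Section 4, on which nothing else depends, treats the exponential oracle inequality of [1] and almost sure convergence. Appendix D checks that the smoothness assumption of [1] implies square integrability.

## 2 $L_2$ kernel classification

Let $f_+$ and $f_-$ be the class-conditional densities. For $\gamma\ge0$, the target is $d_\gamma=f_+-\gamma f_-$. The two classes have index sets $I_\pm$ of sizes $n_\pm\ge2$, and the labels are coded as $Y_i=1$ on $I_+$ and $Y_i=-\gamma$ on $I_-$. Write
$$k_\sigma(x,y)=\kappa\, e^{-|x-y|^2/(2\sigma^2)},\qquad \kappa=(2\pi\sigma^2)^{-d/2},$$
and set $m=\min(n_+,n_-)$ and $\Gamma=1+\gamma$.

Let $A$ be the set of nonnegative vectors $\alpha\in\mathbb R^n$ whose entries sum to one over each class. It contains the uniform weights $u$, given by $u_i=1/n_\pm$ on $I_\pm$. Every $\alpha\in A$ satisfies $\sum_i\alpha_i|Y_i|=\Gamma$. With $\|\cdot\|$ denoting the $L_2$ norm, define
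$$\widehat d_\alpha=\sum_i\alpha_iY_ik_\sigma(\cdot,X_i),\qquad ISE(\alpha)=\|\widehat d_\alpha-d_\gamma\|^2 .$$
We assume $d_\gamma\in L_2$, since otherwise every ISE is infinite.

### 2.1 The empirical criterion

The cross term $H(\alpha)=\int\widehat d_\alpha d_\gamma\,dx$ of the ISE is estimated by $H_n(\alpha)=\sum_i\alpha_iY_i\widehat h_i$. Here
$$\widehat h_i=\operatorname*{avg}_{j\in I_+\setminus\{i\}}k_\sigma(X_j,X_i)-\gamma\operatorname*{avg}_{j\in I_-\setminus\{i\}}k_\sigma(X_j,X_i),$$
and avg is the arithmetic mean. Put $\Delta=H_n-H$. The weights $\widehat\alpha$ minimize over $A$ the criterion
$$\widehat{ISE}(\alpha)=\|\widehat d_\alpha\|^2-2H_n(\alpha)+\|d_\gamma\|^2=ISE(\alpha)-2\Delta(\alpha).\tag{1}$$
The classifier predicts the positive class where $\widehat d_{\widehat\alpha}\ge0$.

### 2.2 The Fourier domain

The transform of a function $f$ is $\int e^{\mathrm i\omega\cdot x}f(x)\,dx$. Frequency integrals use $d\mu=(2\pi)^{-d}d\omega$, so that the inversion and Plancherel formulas carry no constants. The transform of $k_\sigma(\cdot,0)$ is $K(\omega)=e^{-\sigma^2|\omega|^2/2}$, and
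$$\int K^\theta\,d\mu=\kappa\,\theta^{-d/2}\qquad(\theta>0).\tag{2}$$
The transform of $\widehat d_\alpha$ is $D_\alpha=K\sum_j\alpha_jY_je^{\mathrm i\omega\cdot X_j}$. Hence $|D_\alpha|\le\Gamma K$ for all $\alpha\in A$.

Let $D$ be the transform of $d_\gamma$, and define
$$Z(\omega)=\sum_ju_jY_je^{\mathrm i\omega\cdot X_j}-D(\omega).$$
Then $|Z|\le2\Gamma$, and the Parzen estimate $\widehat d_u$ has transform $D_u=K(D+Z)$.

## 3 Statistical performance analysis

Except where the labels are declared random, the sets $I_\pm$ are fixed and the $X_i$ are independent, with density $f_\pm$ for $i\in I_\pm$. Then $Z(\omega)$ is a centered sum of independent terms, so
$$\mathbf EZ(\omega)=0,\qquad \mathbf E|Z(\omega)|^2\le\frac1{n_+}+\frac{\gamma^2}{n_-}\le\frac{\Gamma^2}{m}.\tag{3}$$
This is the only probabilistic fact about the patterns that the consistency proof uses.

### 3.1 A deterministic inequality

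Let $R=ISE(\widehat\alpha)-\inf_{\alpha\in A}ISE(\alpha)$ be the excess ISE.

**Lemma 1:** For every sample,
$$R\le\int\min\{|Z|^2,\;8\Gamma^2K\}\,d\mu+\frac{2\Gamma^2\kappa}{m}.$$

The first entry of the minimum comes from completing a square, and the second from the envelope $|D_\alpha|\le\Gamma K$. The last term accounts for leaving one point out. Appendix A contains the proof.

### 3.2 Oracle inequality

Define
$$\rho=\frac{\Gamma^2\kappa\,(\ln 8m)^{d/2}}{m},$$
and note that $\Gamma^2\kappa/m\le\rho$.

**Theorem 1:** $\mathbf ER\le5\rho$.

*Proof:* Take $\theta=1/\ln(8m)\in(0,1)$. Then $(8m)^\theta=e$, and $\min\{1,t\}\le t^\theta$ for $t\ge0$. By (3) and (2), the integral in Lemma 1 has expectation at most
$$\frac{\Gamma^2}{m}\int\min\{1,8mK\}\,d\mu\le\frac{e\,\Gamma^2}{m}\int K^\theta d\mu=e\rho .$$
Thus $\mathbf ER\le(e+2)\rho$. □

### 3.3 ISE consistency

Comparing $\widehat\alpha$ with the uniform weights gives the first half of the main result. Let $b=\int(1-K)^2|D|^2d\mu$ be the integrated squared bias of the Parzen estimate.

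**Theorem 2:** Let $f_+,f_-\in L_2$. Then
$$\mathbf E\,ISE(\widehat\alpha)\le b+6\rho.\tag{4}$$
Suppose that $\gamma$, $\sigma$ and $n_\pm$ depend on $n$, with $\gamma$ bounded, $\sigma\to0$ and $m\sigma^d/(\ln m)^{d/2}\to\infty$. Then $ISE(\widehat\alpha)\to0$ in mean, and hence in probability.

The proof is in Appendix B.

This contains Theorem 2 of [1]. That theorem assumes square integrable Hessians, which force $f_\pm\in L_2$ (Appendix D). It also assumes $\sigma\to0$ and $n_\pm\sigma^{2d}/\ln n\to\infty$. These give $m\to\infty$ and eventually $m\sigma^d\ge\sqrt m$, which implies our bandwidth condition. (The statement in [1] prints the condition on $n_+$ twice. The remark after its Lemma 1 shows that one copy is meant for $n_-$.)

### 3.4 Bayes error consistency

Now let the labeled patterns be i.i.d., with positive class probability $p\in(0,1)$. The class sizes $N_\pm$ are random, and the classifier uses $\gamma=N_-/N_+$. It may be defined arbitrarily when a class has fewer than two points. Let $L_n$ be its probability of error given the training data, and let $L^*$ be the Bayes error.

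**Theorem 3:** Let $f_+,f_-\in L_2$. If $\sigma\to0$ and $n\sigma^d/(\ln n)^{d/2}\to\infty$, then $L_n\to L^*$ in mean, and hence in probability.

The proof is in Appendix C. The comparison of hypotheses made above, with $n$ in place of $m$, shows that this contains Theorem 3 of [1].

### 3.5 Application to density estimation

Deleting the negative class and setting $\gamma=0$ gives the leave-one-out form of the density estimate in [12], [13]. The proofs of Lemma 1, Theorems 1 and 2, and Proposition 1 below apply unchanged with $m=n$ and $\Gamma=1$. They yield both corollaries in [1, Section 3.5], the second in the following stronger form.

**Corollary 1:** For every square integrable density, the mean ISE of the $L_2$ kernel density estimate tends to zero if $\sigma\to0$ and $n\sigma^d/(\ln n)^{d/2}\to\infty$.

## 4 Variations and extensions

This section alone uses Hoeffding's inequality [14]: if $S$ is a sum of independent real variables confined to intervals of lengths $\ell_j$, then
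$$\mathbf P\{|S-\mathbf ES|>t\}\le2\exp\Big(-2t^2\Big/\sum_j\ell_j^2\Big).$$

### 4.1 The exponential oracle inequality

Our proof bypasses Lemma 1 and Theorem 1 of [1]. They remain of interest in high dimension, where $(\ln 8m)^{d/2}$ is large, so we derive them with the original constant $c$. The argument in this subsection is that of Kim and Scott in condensed form, and we claim no new idea for it.

**Proposition 1:** Let $\epsilon>0$ and $c=2(\sqrt{2\pi}\sigma)^{2d}/(1+\gamma)^4$. With probability at least $1-2ne^{-c(m-1)\epsilon^2}$, both $\sup_A|\Delta|\le\epsilon$ and $R\le4\epsilon$.

*Proof:* Put $\xi_i=\widehat h_i-\int k_\sigma(x,X_i)d_\gamma(x)\,dx$, so that $\Delta(\alpha)=\sum_i\alpha_iY_i\xi_i$. By (1),
$$R\le4\sup_A|\Delta|\le4\Gamma\max_i|\xi_i|.$$
Given $X_i$, the variable $\xi_i$ is a centered sum of independent terms. Since $0\le k_\sigma\le\kappa$, their ranges satisfy
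$$\sum_j\ell_j^2\le\frac{\kappa^2}{n_+-1}+\frac{\gamma^2\kappa^2}{n_--1}\le\frac{\Gamma^2\kappa^2}{m-1}.$$
As $c=2/(\kappa^2\Gamma^4)$, we get $\mathbf P\{|\xi_i|>\epsilon/\Gamma\}\le2e^{-c(m-1)\epsilon^2}$. Sum over $i$. □

### 4.2 Almost sure convergence

The theorems of [1] assert convergence in probability, while its abstract speaks of strong consistency. The stronger form also follows from our Lemma 1.

**Proposition 2:** The convergence in Theorem 2 is almost sure if $m\sigma^{2d}/\ln n\to\infty$. The convergence in Theorem 3 is almost sure if $n\sigma^{2d}/\ln n\to\infty$.

*Proof:* The minimum in Lemma 1 is at most the geometric mean of its entries, and so at most $3\Gamma\sqrt K|Z|$. Also, $D_u-D=KZ-(1-K)D$ gives $ISE(u)\le2b+4\Gamma\int\sqrt K|Z|\,d\mu$. Let $W$ be the average of $|Z|$ under the probability measure proportional to $\sqrt K\,d\mu$. By (2),
$$ISE(\widehat\alpha)\le2b+2\rho+7\cdot2^{d/2}\,\Gamma\kappa W,$$
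and $b,\rho\to0$ by Appendix B.

Hoeffding's inequality for the real and imaginary parts gives $\mathbf P\{|Z(\omega)|>t\}\le4e^{-mt^2/(4\Gamma^2)}$. Integrating this tail gives $\mathbf Ee^{m|Z(\omega)|^2/(8\Gamma^2)}\le5$. By Jensen's inequality, the same bound holds with $W$ in place of $|Z(\omega)|$. Hence
$$\mathbf P\{W>4\Gamma\sqrt{\ln n/m}\}\le5/n^2,$$
and the Borel–Cantelli lemma shows that $\kappa W\to0$ almost surely.

For the second claim, condition on the labels as in Appendix C and apply the deterministic inequalities (7) and (8) there. □

## 5 Conclusion

Consistency of the $L_2$ kernel classifier follows from one deterministic inequality and the variance bound (3). The same argument gives rates. If $\int|\omega|^{2s}|D|^2d\mu<\infty$ for some $0<s\le2$, then $1-K\le(\sigma|\omega|)^s$ gives $b=O(\sigma^{2s})$. Balancing the terms of (4) yields a mean ISE of order at most $\big((\ln m)^{d/2}/m\big)^{2s/(2s+d)}$. The bandwidth that achieves this depends on $s$, so the question of adaptive rates raised in [1] is not settled here.

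## Appendix A: Proof of Lemma 1

We first express $\Delta$ in the Fourier domain. The numbers $\widehat d_u(X_i)$ and $\widehat h_i$ differ only in whether $X_i$ is counted in the average over its own class. If $a_i\in[0,\kappa]$ is that average without $X_i$, then
$$\widehat d_u(X_i)-\widehat h_i=u_iY_i(\kappa-a_i).$$
Thus $H_n(\alpha)=\sum_i\alpha_iY_i\widehat d_u(X_i)-r(\alpha)$, where $r(\alpha)=\sum_i\alpha_iu_iY_i^2(\kappa-a_i)$. Fourier inversion and Plancherel's formula give, respectively,
$$\sum_i\alpha_iY_i\widehat d_u(X_i)=\int(D+Z)\overline{D_\alpha}\,d\mu,\qquad H(\alpha)=\int D\,\overline{D_\alpha}\,d\mu .$$
Therefore, for every $\alpha\in A$,
$$\Delta(\alpha)=\int Z\,\overline{D_\alpha}\,d\mu-r(\alpha),\qquad 0\le r(\alpha)\le\frac{\Gamma^2\kappa}{m}.\tag{5}$$

Now fix $\alpha\in A$ and let $G=D_{\widehat\alpha}-D_\alpha$. The function $t\mapsto\widehat{ISE}(\widehat\alpha+t(\alpha-\widehat\alpha))$ is a quadratic whose $t^2$ coefficient is $\|\widehat d_{\widehat\alpha}-\widehat d_\alpha\|^2=\int|G|^2d\mu$. Since $A$ is convex, its minimum over $[0,1]$ is attained at $0$, so its linear coefficient is nonnegative. Evaluating at $t=1$ gives
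$$\widehat{ISE}(\alpha)\ge\widehat{ISE}(\widehat\alpha)+\int|G|^2d\mu.\tag{6}$$
Combining (1), (5) and (6),
$$ISE(\widehat\alpha)-ISE(\alpha)\le\int\big(2|G||Z|-|G|^2\big)\,d\mu+\frac{2\Gamma^2\kappa}{m}.$$
The integrand is at most $|Z|^2$, by completing the square. It is also at most $8\Gamma^2K$, because $|G|\le2\Gamma K$ and $|Z|\le2\Gamma$. Neither bound depends on $\alpha$. □

## Appendix B: Proof of Theorem 2

Since $D_u-D=KZ-(1-K)D$, Plancherel's formula, (3) and (2) give
$$\mathbf E\,ISE(u)=b+\int K^2\,\mathbf E|Z|^2\,d\mu\le b+\rho .$$
As $ISE(\widehat\alpha)\le ISE(u)+R$, Theorem 1 yields (4).

The bandwidth condition gives $\rho\to0$. Because $f_\pm\in L_2$ and $\gamma$ is bounded, $|D|^2$ has an integrable majorant that does not depend on $n$. Also $0\le K\le1$ and $K\to1$ pointwise. Thus $b\to0$ by dominated convergence. □

## Appendix C: Proof of Theorem 3

Let $\gamma^*=(1-p)/p$, and abbreviate $d^*=d_{\gamma^*}$ and $\widehat d=\widehat d_{\widehat\alpha}$. Condition on the entire sequence of class memberships. The patterns are then independent, with their class densities. For almost every such sequence $N_+/n\to p$, so $\gamma\to\gamma^*$ and $m/n\to\min(p,1-p)$. Theorem 2 therefore applies, and the right side of
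$$\|\widehat d-d^*\|\le ISE(\widehat\alpha)^{1/2}+|\gamma-\gamma^*|\,\|f_-\|\tag{7}$$
tends to zero in conditional mean.

A rule that predicts the positive class on a set $C$ has error $p-p\int_Cd^*dx$. Hence $L_n-L^*=p\int_S|d^*|\,dx$, where $S$ is the symmetric difference of $\{\widehat d\ge0\}$ and $\{d^*\ge0\}$. On $S$ we have $|d^*|\le|\widehat d-d^*|$. For any ball $B$, the Cauchy–Schwarz inequality gives
$$0\le L_n-L^*\le\operatorname{vol}(B)^{1/2}\,\|\widehat d-d^*\|+\int_{B^c}|d^*|\,dx.\tag{8}$$
Take conditional expectations, let $n\to\infty$, and then let $B$ increase to $\mathbb R^d$. Since $d^*$ is integrable, the conditional mean of $L_n-L^*$ tends to zero. That conditional mean lies in $[0,1]$, so bounded convergence removes the conditioning. □

## Appendix D: The smoothness assumption of [1]

This appendix serves only to compare hypotheses. Let $f$ be a density whose derivatives $\partial_j^2f$ exist and are square integrable. We show that $f\in L_2$.

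Put $M_jf(x)=\frac12\int_{-1}^1f(x+te_j)\,dt$, where $e_j$ is the $j$th coordinate vector. By Fubini's theorem, $\partial_j^2f$ is locally integrable on almost every line parallel to $e_j$. An everywhere differentiable function on an interval is an indefinite integral of its derivative whenever that derivative is integrable [15, Theorem 7.21]. On such lines we may therefore integrate by parts twice, obtaining
$$M_jf(x)-f(x)=\frac14\int_{-1}^1(1-|t|)^2\,\partial_j^2f(x+te_j)\,dt .$$
So $M_jf-f\in L_2$ by Minkowski's inequality. Each $M_j$ maps $L_2$ into itself, and telescoping gives $M_1\cdots M_df-f\in L_2$. Finally, $M_1\cdots M_df$ is a density bounded by $2^{-d}$, so it lies in $L_2$. Hence $f\in L_2$. □
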